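# A sharp exactness threshold below the CEL0 penalty for random least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The CEL0 penalty is the largest member of a family of continuous relaxations of the ℓ₀-norm, indexed by a concavity parameter α. It is the only member that is exact for all data. We ask how far α can be decreased on a *typical* instance. For a Gaussian $M\times N$ matrix with $N=O(M)$ and noisy data, normalized so that CEL0 corresponds to $\alpha\approx1$, we prove that exactness has a sharp threshold at $\alpha^2=1-k/M$, where $k$ is the number of nonzero entries of the solution. Above the threshold, the relaxed global minimizer solves the ℓ₂–ℓ₀ problem exactly. Below it, the two minimal values differ by an amount proportional to $M$. Both statements hold with exponentially high probability, for the constrained and the penalized problems. In particular, every fixed $\alpha>0$ is exact once the regularization parameter is small enough. The proofs rely on a contraction of the data towards the minimizer.

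**Key words** ℓ₀ regularization, Continuous Exact ℓ₀ penalty, quadratic envelope, global minimizers, random matrices, phase transition, marginal stability

## 1 Introduction

Given a dictionary $A\in\mathbb R^{M\times N}$ with columns $a_i$, a sparse approximation of $d\in\mathbb R^M$ is usually defined as a global minimizer of

$$G_{\ell_0}(x)=\tfrac12\|Ax-d\|^2+\lambda\|x\|_0\qquad\text{or}\qquad H_{\ell_0}(x)=\tfrac12\|Ax-d\|^2+\iota_k(x),\tag{1.1}$$

where $\iota_k(x)=0$ if $\|x\|_0\le k$ and $+\infty$ otherwise. Soubies, Blanc-Féraud and Aubert [16, §3] introduced the minorants

$$G_\alpha(x)=\tfrac12\|Ax-d\|^2+\sum_i\phi(\alpha_i,\lambda;x_i),\qquad \phi(\alpha,\lambda;u)=\lambda-\tfrac12\big(\sqrt{2\lambda}-\alpha|u|\big)_+^2,\tag{1.2}$$

for $0<\alpha_i\le\|a_i\|$. Here $\phi$ is a minimax concave penalty [20]. They proved that the choice $\alpha_i=\|a_i\|$, called CEL0, preserves the minimum of $G_{\ell_0}$.

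Smaller parameters are attractive. A local minimizer of $G_{\ell_0}$ is critical for $G_\alpha$ only if $|x_i|\ge\sqrt{2\lambda}/\alpha_i$ on its support and $|\langle a_i,d-Ax\rangle|\le\alpha_i\sqrt{2\lambda}$ elsewhere, and these conditions tighten as $\alpha_i$ decreases. However, if $\alpha_i<\|a_i\|$, the data $d=\sqrt{2\lambda}\,a_i/\|a_i\|$ give $\min G_\alpha<\lambda=\min G_{\ell_0}$. Since these data are very special, we ask: *which members of the family are exact on a typical instance?* Earlier work falls into three groups.

**Exactness for all data** CEL0 is the lower limit of the class of exact separable penalties described in [17]. Carlsson [5] showed that the quadratic envelope of a general penalty, $\iota_k$ included, preserves global minimizers when its concavity exceeds $\|A\|^2$. These are worst-case results.

**Oracle results** Under restricted eigenvalue conditions, and for a sparse signal well above the noise, the initial and relaxed problems are both solved by least squares on the true support [6, 7, 21]. These results proceed by identifying the minimizer. They do not apply when the noise determines a positive fraction of the optimal support.

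**Mean-field analyses** For the Lasso with a Gaussian matrix, the reaction of the other variables multiplies the curvature seen by one variable by $1-k/M$ [3]. This is the Onsager correction of spin glass theory [19]. For the ℓ₀-norm, nonrigorous replica computations [2, 13, 14] predict a glassy landscape, and an additional correction due to the jumps of the estimator. Glassy ground states are also expected to be *marginally stable* [11]; see [15] for rigorous results on spherical models.

**Contributions and outline** For Gaussian matrices and noisy data (§2), we prove that exactness is lost precisely at

$$\alpha^2=1-k/M$$

(Theorems 4.1 and 4.2). For comparison, the worst-case conditions above read $\alpha^2\gtrsim1$ for $G_{\ell_0}$ and $\alpha^2\gtrsim(1+\sqrt{N/M})^2$ for $H_{\ell_0}$. To our knowledge, neither side of the threshold was known.

The difficulty is that the optimal support is unknown and depends on the whole matrix. In §3 we show that it nevertheless produces the same curvature as a support chosen independently of $A$. This gives exactness above the threshold (§4.1). Sharpness follows from a proof that the global ℓ₀ minimizer is marginally stable (§4.2). In §4.3 we show that there is a single transition as λ varies. The longer proofs are in the appendices.

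## 2 The relaxations and the random model

We use the following notations, for $\omega\subseteq\{1,\dots,N\}$:

- $\sigma(x)$ is the support of $x$, and $A_\omega$, $x_\omega$ are the restrictions to ω;
- $x^{(\omega)}$ is $x$ with the entries indexed by ω set to zero;
- $P_\omega$ is the orthogonal projector onto $(\operatorname{range}A_\omega)^\perp$, and $r_\omega=P_\omega d$;
- $\kappa_\omega=1-\#\omega/M$ and $\kappa_x=1-\|x\|_0/M$;
- $B(\rho)=\sum_{l\le\rho M}\binom Nl$.

Throughout the paper, $\beta\ge1$ is fixed and we assume the following.

**H.** *We have $M\le N\le\beta M$, the entries of $A$ are independent $\mathcal N(0,1/M)$ variables, and $d=Ax^*+w$. The noise $w\sim\mathcal N(0,I_M)$ is independent of $A$, and $x^*$ is deterministic with $\|x^*\|_\infty\le\beta$.*

The signal $x^*$ need not be sparse and may be zero. Any other fixed noise level reduces to this one by scaling. Note that $B(\rho)\le(e\beta/\rho)^{\rho M}$ for $\rho\le1$.

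An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cM}$ for large $M$. Constants may depend on β and on the fixed parameters of a statement, but not on $M$, $N$, $k$ or $x^*$.

Since the column norms are uniformly close to 1, we take $\alpha_i=\alpha\in(0,1]$ for all $i$. With the convention $0/0=0$, we have the perspective representation [9]

$$G_\alpha(x)=\tfrac12\|Ax-d\|^2+\min_{z\in[0,1]^N}\sum_i\Big[\frac{\alpha^2}2\Big(\frac{x_i^2}{z_i}-x_i^2\Big)+\lambda z_i\Big].\tag{2.1}$$

Its constrained counterpart is given by the quadratic envelope of $\iota_k$ [1, 5]:

$$H_\alpha(x)=\tfrac12\|Ax-d\|^2+\min_{z\in[0,1]^N,\ \sum z_i\le k}\ \sum_i\frac{\alpha^2}2\Big(\frac{x_i^2}{z_i}-x_i^2\Big).\tag{2.2}$$

Clearly $G_\alpha\le G_{\ell_0}$ and $H_\alpha\le H_{\ell_0}$. Both relaxations are nonnegative and piecewise quadratic on finitely many closed polyhedra, so they attain their minimum [10]. We call a relaxation *exact* if it has the same minimal value and the same global minimizers as the initial function.

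A deterministic penalty $\Phi:\mathbb R^N\to[0,\infty]$ is *admissible* if it is semi-algebraic, $\Phi(0)=0$, and $\Phi(x^{(\omega)})\le\Phi(x)$ for all $x$ and ω. The four penalties in (1.1), (2.1) and (2.2) are admissible, and remain so after adding a constraint $x_J=0$. All selections below can be taken semi-algebraic, hence measurable.

We will use two Gaussian estimates.

**G1.** For $q\le p$, the singular values of a $p\times q$ matrix with independent $\mathcal N(0,1/M)$ entries lie within $\sqrt{q/M}+u$ of $\sqrt{p/M}$, except with probability $2e^{-u^2M/2}$ [8, Theorem II.13].

**G2.** A standard Gaussian vector of $\mathbb R^n$ lies in a given ball of radius $u\sqrt n$ with probability at most $(\sqrt e\,u)^n$. This follows by bounding its density.

**Lemma 2.1. Uniform estimates:** *There is $K=K(\beta)$ with the following property. For all $b,\rho\in(0,1)$ there is $\eta>0$ such that, for large $M$ and with probability at least $1-e^{-M}$, the following hold for all $\omega,\omega'$ of cardinality at most $(1-b)M$:*

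*(a) $\|A\|\le K$ and $\|w\|,\|d\|\le K\sqrt M$;*

*(b) $\|A_\omega v\|\ge\eta\|v\|$ for all $v$, and $\|r_\omega\|\ge\eta\sqrt M$;*

*(c) fewer than $\rho M$ indices $j\notin\omega$ satisfy $|\langle a_j,r_\omega\rangle|\le\eta$;*

*(d) if $\|r_\omega-r_{\omega'}\|\le\eta\sqrt M$, then $\#(\omega\triangle\omega')\le\rho M$.*

**Lemma 2.2. The optimal support is not full:** *For each $\lambda>0$ there is $b>0$ such that $\min G_{\ell_0}\le\lambda(1-b)M$ w.o.p.*

*Proof.* Both lemmas are proved in Appendix A. □

## 3 The curvature seen by a global minimizer

Suppose that the entries indexed by $T$ are moved while those indexed by ω are refitted. The Hessian of the data term is then $A_T^TP_\omega A_T$. For fixed disjoint ω and $T$, with $T$ small, G1 shows that it is close to $\kappa_\omega I$. The error probability is too large for a union bound over ω, so optimality has to be used.

Our tool is the following lemma. Its first part is a form of the classical observation that moving a point towards one of its nearest points makes that nearest point unique (see [18]). The second part bounds the cost of this move in probability.

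**Lemma 3.1. Contraction of the data:** *Let Φ be admissible, $F(x)=\frac12\|Ax-d\|^2+\Phi(x)$ and $0<s\le\frac12$.*

*(i) Let $\Phi(y)<\infty$, $d'=d-s(d-Ay)$ and $F'(x)=\frac12\|Ax-d'\|^2+(1-s)\Phi(x)$. Then, for all $x$,*

$$F'(x)-F'(y)=(1-s)\big(F(x)-F(y)\big)+\tfrac s2\|A(x-y)\|^2.\tag{3.1}$$

*(ii) Let $E,E'$ be Borel sets of pairs $(A,d)$, with Lemma 2.1(a) valid on $E$. Suppose that for each $(A,d)\in E$, some global minimizer $y$ of $F$ gives $(A,d')\in E'$. Then*

$$\mathbb P(E)\le e^{C_0sM}\,\mathbb P(E'),\qquad C_0=2+2K^2.$$

*Proof.* Expanding the squares gives (i). For (ii), fix $A$, choose such a $y$ for each $d$, and write $\Theta(d)=d'=(1-s)d+sAy$. Adding the optimality inequalities for two data vectors gives $\langle A(y_1-y_2),d_1-d_2\rangle\ge0$. Hence Θ is injective and its inverse is $(1-s)^{-1}$-Lipschitz.

Since $F(y)\le F(0)$, we have $\|d-Ay\|\le K\sqrt M$. The density $p$ of $d$ given $A$ therefore satisfies $p(\Theta(d))\ge e^{-2sK^2M}p(d)$. For every $t>0$ it follows that

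$$\operatorname{vol}\{d:(A,d)\in E,\ p(d)>t\}\le(1-s)^{-M}\operatorname{vol}\{d':(A,d')\in E',\ p(d')>e^{-2sK^2M}t\}.$$

Integrate over $t$ and $A$, and use $(1-s)^{-1}\le e^{2s}$. □

**Theorem 3.2. Curvature at a global minimizer:** *For all $b,\varepsilon\in(0,1)$ there is $\delta>0$ such that, for each admissible Φ, the following holds w.o.p., with constants independent of Φ. Let $y$ be any global minimizer of $F$, and let $\omega,T$ be any disjoint sets such that*

$$\sigma(y)\subseteq\omega\cup T,\quad A_\omega^T(d-Ay)=0,\quad\#\omega\le(1-b)M,\quad\#T\le\delta M,\quad\|y_T\|^2\le\delta M.\tag{3.2}$$

*Then*

$$\|A_T^TP_\omega A_T-\kappa_\omega I\|\le\varepsilon.\tag{3.3}$$

*Proof.* See Appendix B. After a contraction, (3.1) makes the optimal residual stable under deletion of the columns $A_T$. Hence ω belongs to a small family of sets that is independent of $A_T$. □

A first consequence improves, in our model, the bound $|y_i|\ge\sqrt{2\lambda}/\|a_i\|$ of Nikolova [12].

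**Corollary 3.3.** *Let $\lambda,\varepsilon>0$. W.o.p., every global minimizer $y$ of $G_{\ell_0}$ satisfies $y_i^2\ge2\lambda/(\kappa_y+\varepsilon)$ for $i\in\sigma(y)$, and $\langle a_j,d-Ay\rangle^2\le2\lambda(\kappa_y+\varepsilon)$ for $j\notin\sigma(y)$.*

*Proof.* Let $S=\sigma(y)$. Removing $i$ or adding $j$, and refitting, gives $y_i^2\|P_{S\setminus\{i\}}a_i\|^2\ge2\lambda$ and $\langle a_j,d-Ay\rangle^2\le2\lambda\|P_Sa_j\|^2$. Apply Lemma 2.2 and Theorem 3.2 with $\#T=1$. The case $y_i^2>\delta M$ is trivial. □

## 4 The exactness threshold

We can now state the two main results.

**Theorem 4.1. Threshold for the constrained problem:** *Let $\alpha\in(0,1]$, $\varepsilon>0$ and $\varepsilon M\le k\le(1-\varepsilon)M$. There is $c>0$ such that w.o.p.,*

*(i) if $\alpha^2\ge1-k/M+\varepsilon$, then $H_\alpha$ is exact;*

*(ii) if $\alpha^2\le1-k/M-\varepsilon$, then $\min H_\alpha\le\min H_{\ell_0}-cM$.*

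**Theorem 4.2. Threshold for the penalized problem:** *Let $\alpha\in(0,1]$ and $\lambda,\varepsilon>0$. There is $c>0$ such that w.o.p.,*

*(i) every global minimizer $x$ of $G_\alpha$ with $\alpha^2\ge\kappa_x+\varepsilon$ is a global minimizer of $G_{\ell_0}$, and $G_\alpha(x)=G_{\ell_0}(x)$;*

*(ii) if $G_{\ell_0}$ has a global minimizer $y$ with $\alpha^2\le\kappa_y-\varepsilon$, then $\min G_\alpha\le\min G_{\ell_0}-cM$.*

Point (ii) contains the converse of (i): a global minimizer $x$ of $G_\alpha$ with $\alpha^2\le\kappa_x-\varepsilon$ does not minimize $G_{\ell_0}$. Otherwise we would have $\langle a_i,d-Ax\rangle=0$, hence $\phi'(x_i)=0$, on its support, and the two minima would agree.

### 4.1 Above the threshold

For $G_\alpha$, let $\theta=\sqrt{2\lambda}/\alpha$. For $H_\alpha$ and $\|x\|_0>k$, let $\theta>0$ solve $\sum_i\min(1,|x_i|/\theta)=k$. In both cases $z_i=\min(1,|x_i|/\theta)$ is optimal in (2.1) or (2.2), because it minimizes $x_i^2/z+\theta^2z$ on $[0,1]$. We call

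$$\sigma^-(x)=\{i:0<|x_i|<\theta\}$$

the set of *fractional* entries. For $H_\alpha$ and $\|x\|_0\le k$, we set $\sigma^-(x)=\emptyset$.

The relaxation agrees with the initial function at $x$ if and only if $\sigma^-(x)=\emptyset$. For $H_\alpha$, the set $\sigma^-(x)$ is never a singleton, since $k$ is an integer.

**Lemma 4.3. Second order condition:** *Let $x$ be a local minimizer of $G_\alpha$ or $H_\alpha$. Then $\langle a_i,d-Ax\rangle=0$ for $i\in\sigma(x)\setminus\sigma^-(x)$. Moreover, for $T\subseteq\sigma^-(x)$ and $\omega=\sigma(x)\setminus T$, all eigenvalues of $A_T^TP_\omega A_T$ are at least $\alpha^2$, with at most one exception in the case of $H_\alpha$.*

*Proof.* Let $v$ be supported on $\sigma(x)$. For $H_\alpha$, assume also $\sum_{i\in\sigma^-(x)}\operatorname{sign}(x_i)v_i=0$. At $x+tv$, with $|t|$ small, take $z_i=|x_i+tv_i|/\theta$ on $\sigma^-(x)$ and leave the other $z_i$ unchanged. This feasible choice bounds the objective by a quadratic polynomial in $t$, with equality at $t=0$.

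The linear coefficient of this polynomial must vanish, which gives the first claim. Its leading coefficient $\frac12(\|Av\|^2-\alpha^2\|v_{\sigma^-(x)}\|^2)$ must be nonnegative. Take $v_T=u$ and $v_\omega=-A_\omega^+A_Tu$, where $A_\omega^+$ is the pseudo-inverse. Then $\|P_\omega A_Tu\|^2\ge\alpha^2\|u\|^2$ for all $u$, subject to one linear constraint in the case of $H_\alpha$. □

**Proposition 4.4. Dense local minimizers are almost exact:** *For $0<\varepsilon\le\alpha^2$ there is a constant $m_0$ such that w.o.p. every local minimizer $x$ of $G_\alpha$ or $H_\alpha$ with $\alpha^2\ge\kappa_x+\varepsilon$ has fewer than $m_0$ fractional entries.*

*Proof.* Let $m_0\ge4/\varepsilon$, suppose that $T\subseteq\sigma^-(x)$ has $m_0$ elements, and put $\omega=\sigma(x)\setminus T$. For large $M$, the rank of $P_\omega$ is at most $(\alpha^2-\varepsilon/2)M$. Taking the trace in Lemma 4.3 gives

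$$\|P_\omega A_T\|_F^2\ge\alpha^2(m_0-1)\ge m_0(\alpha^2-\varepsilon/4).$$

For fixed $(\omega,T)$, the variable $M\|P_\omega A_T\|_F^2$ is chi-square with at most $m_0(\alpha^2-\varepsilon/2)M$ degrees of freedom. By G1, the inequality above has probability at most $2e^{-m_0\varepsilon^2M/128}$. There are at most $3^N$ pairs $(\omega,T)$, so a large $m_0$ suffices. □

*Proof of Theorems 4.1(i) and 4.2(i).* We may assume $\varepsilon\le\alpha^2$. Suppose that a global minimizer $x$ covered by either statement has $T=\sigma^-(x)\ne\emptyset$, and put $\omega=\sigma(x)\setminus T$. For $H_\alpha$ we then have $\|x\|_0>k$. Thus $\alpha^2\ge\kappa_x+\varepsilon$ in both cases, and $\#T<m_0$.

We check (3.2). Lemma 4.3 gives $A_\omega^T(d-Ax)=0$.

- For $G_\alpha$, we have $\lambda\#\omega\le\min G_\alpha\le\lambda(1-b)M$ by Lemma 2.2, and θ is a constant.
- For $H_\alpha$, we have $k-m_0\le\#\omega\le k$. Since $\|Ax\|\le2\|d\|$, Lemma 2.1(b) gives $\|x\|^2=O(M)$. Hence $\theta^2\le\|x\|^2/\#\omega=O(1)$.

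In both cases $\|x_T\|^2\le m_0\theta^2=O(1)$. Theorem 3.2, applied to the relaxed penalty, gives

$$\|A_T^TP_\omega A_T\|\le\kappa_x+m_0/M+\varepsilon/2<\alpha^2.$$

This contradicts Lemma 4.3, as $\#T\ge2$ in the case of $H_\alpha$. Therefore the relaxation equals the initial function at $x$. Since it is a minorant, both statements follow. □

### 4.2 Below the threshold

Fix $\lambda>0$. For $y$ with $\kappa_y>0$ and $h=A^T(d-Ay)$, define

$$\Delta_i=\begin{cases}\kappa_yy_i^2/2-\lambda&\text{if }i\in\sigma(y),\\ \lambda-h_i^2/(2\kappa_y)&\text{if }i\notin\sigma(y).\end{cases}\tag{4.1}$$

At a global minimizer of $G_{\ell_0}$, this is asymptotically the cost of removing or adding atom $i$. We say that $i$ is *$(\lambda,\varepsilon)$-soft* if $\Delta_i<\varepsilon$. The next result shows that a positive fraction of the indices nearly saturate the bounds of Corollary 3.3.

**Theorem 4.5. Marginal stability:** *Let $0<\varepsilon\le\lambda$. Let $F$ be $G_{\ell_0}$ with parameter λ, or $H_{\ell_0}$ with $bM\le k\le(1-b)M$ for a fixed $b>0$. There is $\nu>0$ such that w.o.p. every global minimizer of $F$ has at least $\nu M$ indices that are $(\lambda,\varepsilon)$-soft.*

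*Proof.* See Appendix C. If soft indices were rare, we could make any prescribed set of $m$ indices soft at a cost $e^{O(m)}$ in probability. This set could then be read off the instance, which is impossible because there are $\binom Nm$ such sets. □

*Proof of Theorem 4.2(ii).* Since $\kappa_y\ge\alpha^2+\varepsilon$, there are constants $\varepsilon'>0$ and $q<1$ such that every $(\lambda,\varepsilon')$-soft index satisfies

$$\alpha|y_i|\le q\sqrt{2\lambda}\ \text{ if }i\in\sigma(y),\qquad |h_i|\ge\alpha\sqrt{2\lambda}/q\ \text{ if }i\notin\sigma(y).$$

By Theorem 4.5, one of the two kinds occurs $n\ge\nu M/2$ times. In the first case, (1.2) gives $G_\alpha(y)\le G_{\ell_0}(y)-n\lambda(1-q)^2$.

In the second case, define $x$ by adding $u\operatorname{sign}(h_i)$ to these $n$ entries of $y$. Since $\phi(\alpha,\lambda;u)\le\alpha\sqrt{2\lambda}|u|$,

$$G_\alpha(x)-G_{\ell_0}(y)\le nu\big[-\alpha\sqrt{2\lambda}\,(1/q-1)+K^2u/2\big].$$

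A small constant $u>0$ concludes the proof. □

*Proof of Theorem 4.1(ii).* Let $y$ minimize $H_{\ell_0}$, and apply Lemma 2.1 with $(b,\rho)=(\varepsilon,\varepsilon/2)$. By (c), $h\ne0$, so $\|y\|_0=k$. By (b), $\|y\|^2=O(M)$. Choose $\zeta\in(0,1)$ with

$$(\alpha^2+\varepsilon)\frac{\sqrt{1-\zeta}}{1+\zeta}\ge\alpha^2+\frac\varepsilon2.$$

Consider $(\lambda_l,\zeta\lambda_l)$-softness at the levels $\lambda_l=(1+\zeta)^l\eta^2/2$, $0\le l\le p$. At level 0, (c) gives at least $\varepsilon M/2$ soft indices outside $\sigma(y)$. At level $p$, for a large constant $p$, the bound on $\|y\|$ gives at least $k/2$ soft indices inside $\sigma(y)$. Theorem 4.5 holds at all these levels with a common $\nu\le\varepsilon$.

Let $l$ be the last level with at least $\nu M/2$ soft indices outside $\sigma(y)$. Then level $\min(l+1,p)$ has at least $\nu M/2$ soft indices inside. Put $\theta=(1+\zeta)\sqrt{2\lambda_l/\kappa_y}\ge\eta$. We obtain sets $I\subseteq\sigma(y)$ and $J\subseteq\sigma(y)^c$, both of size $n=\lceil\nu M/2\rceil$, with

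$$|y_i|\le\theta\quad(i\in I),\qquad|h_j|\ge(\alpha^2+\varepsilon/2)\,\theta\quad(j\in J).$$

Define $x$ by adding $u\theta\operatorname{sign}(h_j)$ to the entries $j\in J$ of $y$. In (2.2), take $z=1-u$ on $I$, $z=u$ on $J$, $z=1$ on $\sigma(y)\setminus I$ and $z=0$ elsewhere. Then

$$H_\alpha(x)-H_{\ell_0}(y)\le n\theta^2u\Big[\frac{\alpha^2}{1-u}-\alpha^2-\frac\varepsilon2+\frac{K^2u}2\Big].$$

Again a small constant $u>0$ concludes the proof. □

### 4.3 The transition in λ

The sparsity in Theorem 4.2 is not prescribed. The next result describes the transition in terms of the parameters alone.

**Theorem 4.6. A single transition:** *Let $\alpha\in(0,1)$.*

*(i) If λ is small enough, $G_\alpha$ is exact w.o.p. If λ is large enough, $\min G_\alpha\le\min G_{\ell_0}-cM$ w.o.p., for some $c>0$.*

*(ii) For all $0<\lambda_1<\lambda_2$ there is $c>0$ such that w.o.p. either $G_\alpha$ is exact at $\lambda_1$, or $\min G_\alpha\le\min G_{\ell_0}-cM$ at $\lambda_2$.*

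*Proof.* (i) A global minimizer $x$ of $G_\alpha$ satisfies $\|d-Ax\|^2\le2\lambda M$. Take $b=\alpha^2/2$ in Lemma 2.1. If $2\lambda<\eta^2$, then (b) forces $\kappa_x<\alpha^2/2$, and Theorem 4.2(i) applies. For large λ, a global minimizer $y$ of $G_{\ell_0}$ has $\|y\|_0\le K^2M/(2\lambda)$, and Theorem 4.2(ii) applies.

(ii) Let $V(\lambda)$ and $V_\alpha(\lambda)$ be the minima of $G_{\ell_0}$ and $G_\alpha$, and write $\lambda_1=\lambda-\ell$, $\lambda_2=\lambda+\ell$. We first show that w.o.p., for some $c_1>0$,

$$V(\lambda_1)+V(\lambda_2)\le2V(\lambda)-c_1M.\tag{4.2}$$

Let $y$ be optimal at λ and $S=\sigma(y)$. Using $y$ as a competitor gives $V(\lambda\pm\ell)\le V(\lambda)\pm\ell\#S$. By Theorem 4.5, there is a set $T$ of $n=\lfloor c_2M\rfloor$ indices that are $(\lambda,\ell/4)$-soft and lie either all inside or all outside $S$. Put $\omega=S\setminus T$. Given $\zeta>0$, Lemma 2.2 and Theorem 3.2 give $\|A_T^TP_\omega A_T\|\le(1+\zeta)\kappa_y$ if $c_2$ is small. For small ζ, we get the following.

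- If $T\subseteq S$, removing $T$ and refitting increases the data term by $\frac12\|P_\omega A_Ty_T\|^2\le n(\lambda+\ell/2)$.
- Otherwise, adding $T$ and refitting decreases it by at least $\|h_T\|^2/(2(1+\zeta)\kappa_y)\ge n(\lambda-\ell/2)$.

This improves the bound on $V(\lambda_2)$, respectively $V(\lambda_1)$, by $n\ell/2$, and proves (4.2).

Now let $\varepsilon=c_1/(8\ell)$ and suppose that $V_\alpha(\lambda_2)>V(\lambda_2)-cM$, with $c\le c_1/2$ small. By Theorem 4.2(ii), a global minimizer of $G_{\ell_0}$ at $\lambda_2$ has $k_2\ge(1-\alpha^2-\varepsilon)M$ nonzero entries. Moreover $V(\lambda)\le V(\lambda_2)-\ell k_2$. For any global minimizer $x$ of $G_\alpha$ at $\lambda_1$, (2.1) and (4.2) give

$$2\ell\|x\|_0\ge V_\alpha(\lambda_2)-V_\alpha(\lambda_1)\ge V(\lambda_2)-V(\lambda_1)-cM\ge2\ell k_2+c_1M/2.$$

Hence $\|x\|_0\ge(1-\alpha^2+\varepsilon)M$, and Theorem 4.2(i) applies. □

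## 5 Conclusions and perspectives

CEL0 compensates the curvature of the data term along one coordinate, the others being frozen. We have shown that on Gaussian instances it is necessary and sufficient to compensate the smaller curvature $1-k/M$ that remains after refitting. The results concern global minimizers and do not provide an algorithm to compute them. Several questions remain open.

- Unlike CEL0, $G_\alpha$ may have strict local minimizers with fractional entries. Proposition 4.4 bounds the number of such entries on large supports. Can the macro algorithm of [16] be adapted to remove them?
- In Theorem 4.2(i), can the sparsity of the relaxed minimizer be replaced by that of the ℓ₀ minimizer? We have not excluded a jump to a sparser minimizer as α decreases.
- What replaces $1-k/M$ for structured dictionaries?

## A Proofs of Lemmas 2.1 and 2.2

We start with a conditioning formula. Fix $J$, and let $r$ be a function of $(A_{J^c},d)$. Given $(A_{J^c},d)$, we observe $A_Jx_J^*+w$. Gaussian regression, applied row by row, shows that $A_J^Tr$ is conditionally Gaussian, with mean and covariance

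$$\frac{\langle d-A_{J^c}x^*_{J^c},r\rangle}{M+\|x_J^*\|^2}\,x_J^*\qquad\text{and}\qquad\frac{\|r\|^2}M\Big(I-\frac{x_J^*(x_J^*)^T}{M+\|x_J^*\|^2}\Big).\tag{A.1}$$

The eigenvalues of the matrix in parentheses lie in $[(1+\beta^3)^{-1},1]$.

### A.1 Proof of Lemma 2.1

Point (a) follows from G1, with failure probability at most $e^{-2M}$ for large $K$. We work on this event.

For the first bound of (b), take an $(\eta/K)$-net of the unit sphere of each $\mathbb R^\omega$. If the bound fails, some net point satisfies $\|A_\omega v\|\le2\eta$. By G2, this has probability at most $2^N(3K/\eta)^{(1-b)M}(2\sqrt e\,\eta)^M$. For the second bound, given $A$, the vector $r_\omega$ is a shifted standard Gaussian vector in dimension at least $bM$. By G2, the failure probability is at most $2^N(\eta\sqrt{e/b})^{bM}$. Both probabilities are below $e^{-2M}$ for a small $\eta=\eta_1$.

For (c), fix ω and $J\subseteq\omega^c$ of size $n=\lceil\rho M/4\rceil$. When $\|r_\omega\|\ge\eta_1\sqrt M$, (A.1) bounds the conditional density of $A_J^Tr_\omega$ by $(C/\eta_1)^n$. Hence $\|A_J^Tr_\omega\|_\infty\le\eta_2$ has conditional probability at most $(2C\eta_2/\eta_1)^n$. For small $\eta_2$, a union bound over the at most $3^N$ pairs $(\omega,J)$ proves (c) with parameters $(\rho/4,\eta_2)$.

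For (d), note that $\langle a_j,r_{\omega'}\rangle=0$ for $j\in\omega'$. Therefore $\sum_{j\in\omega'\setminus\omega}\langle a_j,r_\omega\rangle^2\le K^2\eta^2M$, and

$$\#(\omega'\setminus\omega)\le\rho M/4+K^2\eta^2M/\eta_2^2\le\rho M/2$$

for small $\eta\le\min(\eta_1,\eta_2)$. The same holds for $\omega\setminus\omega'$. □

### A.2 Proof of Lemma 2.2

Fix ω of size $M-\lceil\mu M\rceil$, with $\mu\le1/4$. The vector $d-A_\omega x_\omega^*$ is independent of $A_\omega$ and has law $\mathcal N(0,\tau^2I)$, with $1\le\tau^2\le1+\beta^3$. The least squares coefficients on ω therefore have the multivariate Student law of $x_\omega^*+\tau\sqrt M\,g/\chi$. Here $g$ is standard Gaussian, and $\chi^2$ is an independent chi-square variable with $\lceil\mu M\rceil+1$ degrees of freedom.

W.o.p., $\frac12\sqrt{\mu M}\le\chi\le2\sqrt{\mu M}$ and $\|r_\omega\|^2\le2\tau^2\mu M$. Given such a χ, the coefficients are independent. Each has modulus at most $\sqrt\lambda/K$ with probability at least $c_0\sqrt\mu$, where $c_0>0$ does not depend on μ. Thus w.o.p. there are $n\ge c_0\sqrt\mu\,M/2$ such coefficients.

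Setting them to zero increases the data term by at most $\lambda n/2$ and decreases the penalty by $\lambda n$. Hence

$$\min G_{\ell_0}\le\big(\lambda+\tau^2\mu-\lambda c_0\sqrt\mu/4\big)M,$$

and it suffices to take μ small. □

## B Proof of Theorem 3.2 (Curvature at a global minimizer)

Choose $s$ and ρ such that $C_0s\le\varepsilon^2/300$ and $B(\rho)\le e^{\varepsilon^2M/300}$. Let $\mathcal U$ be the event of Lemma 2.1 for $(b,\rho)$, with its constant η. Let $\delta\le\min(b,\rho,\varepsilon^2/36)$, to be decreased below. In this proof, $C$ depends only on β.

Let $E$ be the event that Lemma 2.1(a) holds and the conclusion of the theorem fails. Let $E'$ be the event that some $(y,\omega,T)$ satisfies (3.2), violates (3.3), and satisfies

$$F_s(x)\ge F_s(y)+\tfrac s2\|A(x-y)\|^2\quad\text{for all }x,\tag{B.1}$$

where $F_s(x)=\frac12\|Ax-d\|^2+(1-s)\Phi(x)$. The contraction leaves $A$ unchanged and multiplies $d-Ay$ by $1-s$. By (3.1) it maps $E$ into $E'$, so $\mathbb P(E)\le e^{C_0sM}\mathbb P(E')$.

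For each $T$ with $\#T\le\delta M$, put

$$d_T=d-A_Tx_T^*,\qquad\tilde F(x)=\tfrac12\|Ax-d_T\|^2+(1-s)\Phi(x).$$

Select $\tilde y$ that minimizes $\tilde F$ over $\{x_T=0\}$ up to an error 1, with $\tilde F(\tilde y)\le\tilde F(0)$. Set $\tilde r=d_T-A\tilde y$ and

$$\mathcal F_T=\big\{\omega'\subseteq T^c:\ \#\omega'\le(1-b)M,\ \|P_{\omega'}d_T-\tilde r\|\le\eta\sqrt M/4\big\}.$$

These objects are functions of $(A_{T^c},w)$. They are therefore independent of $A_T$.

Consider an instance in $E'\cap\mathcal U$ with witness $(y,\omega,T)$, and let $r=d-Ay$. Both $\|d-d_T\|$ and $\|A_Ty_T\|$ are at most $C\sqrt{\delta M}$, while $\|r\|$ and $\|\tilde r\|$ are at most $C\sqrt M$. Since Φ is admissible,

$$F_s(\tilde y)\le\tilde F(\tilde y)+C\sqrt\delta M\le\tilde F(y^{(T)})+1+C\sqrt\delta M\le F_s(y)+1+2C\sqrt\delta M.$$

By (B.1), for large $M$ and with a larger $C$, we get $\|r-\tilde r\|\le C\delta^{1/4}s^{-1/2}\sqrt M$. Moreover, (3.2) gives $r=P_\omega r=r_\omega-P_\omega A_Ty_T$. Hence, for small δ,

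$$\|P_\omega d_T-\tilde r\|\le\|d-d_T\|+\|A_Ty_T\|+\|r-\tilde r\|\le\eta\sqrt M/4,$$

that is, $\omega\in\mathcal F_T$. Every $\omega'\in\mathcal F_T$ then satisfies $\|r_{\omega'}-r_\omega\|\le\eta\sqrt M/2+2\|d-d_T\|\le\eta\sqrt M$. Lemma 2.1(d) yields $\#\mathcal F_T\le B(\rho)$.

Thus, on $E'\cap\mathcal U$, there is a set $T$ such that $\mathcal F_T$ has at most $B(\rho)$ elements, one of which violates (3.3). Fix $T$ and condition on $(A_{T^c},w)$. By G1 with $u=\varepsilon/6$, each element of $\mathcal F_T$ violates (3.3) with probability at most $2e^{-\varepsilon^2M/72}$. Therefore

$$\mathbb P(E)\le e^{\varepsilon^2M/300}\Big(e^{-M}+2B(\delta)B(\rho)e^{-\varepsilon^2M/72}\Big).$$

Since $3/300<1/72$, this is exponentially small. □

## C Proof of Theorem 4.5 (Marginal stability)

Let Φ be the penalty of $F$, and write "soft" for $(\lambda,\varepsilon)$-soft. In the penalized case, take $b$ from Lemma 2.2. Put $\gamma=\varepsilon/(16\lambda)$, and let $\delta\le b$ be given by Theorem 3.2 with tolerance $\gamma b$. Let $\mathcal U$ be the event of Lemma 2.1 for $(b/2,\delta/4)$, intersected in the penalized case with that of Lemma 2.2.

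We will choose $C_1,C_2,R,L,\mu,\nu$ in this order, with $\mu<b/2$ and $\nu\le\delta/4$. Other constants do not depend on μ or ν. Set $m=\lceil\mu M\rceil$, and write $\operatorname{avg}_J$ for the average over the sets $J$ of size $m$. Let $E$ be the event that $\mathcal U$ holds and some global minimizer has fewer than $\nu M$ soft indices.

**Step 1: deleting $m$ columns.** On $\mathcal U$, a global minimizer $y$, with $r=d-Ay$ and $h=A^Tr$, satisfies

$$\kappa_y\ge b,\qquad\eta\sqrt M\le\|r\|\le K\sqrt M,\qquad\|y\|_0=k\ \text{ in the constrained case}.\tag{C.1}$$

The last claim holds because $h\neq0$, by Lemma 2.1(c).

We also have $\|h\|_\infty\le C_1$. In the penalized case, adding one atom gives $h_j^2\le2\lambda K^2$. In the constrained case we exchange two atoms as in [4]: setting a nonzero $y_i$ to zero and a zero $y_j$ to $\operatorname{sign}(h_j)|y_i|$ gives $|h_j|\le K^2|y_i|$. The smallest nonzero $|y_i|$ is bounded, since $\|y\|\le2K\sqrt M/\eta$ and $k\ge bM$. We enlarge $C_1$ so that $\|d-A_{J^c}x^*_{J^c}\|\le C_1\sqrt M$ on $\mathcal U$ for all $J$.

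Let $\mathcal C_J$ be the event that $\|d-A_{J^c}x^*_{J^c}\|\le C_1\sqrt M$ and that some minimizer $y$ of $F$ over $\{x_J=0\}$

- satisfies (C.1),
- has $\|h_{J^c}\|_\infty\le C_1$,
- has fewer than $\nu M$ soft indices outside $J$.

This event depends only on $(A_{J^c},d)$. From now on, $y$ denotes such a minimizer, selected as a function of $(A_{J^c},d)$.

On $E$, the event $\mathcal C_J$ holds for every $J$ that avoids the support of the offending global minimizer. At least $bM$ indices lie outside that support, so

$$\operatorname{avg}_J\mathbb P(\mathcal C_J)\ge(b/2\beta)^m\,\mathbb P(E).$$

**Step 2: making these columns soft.** Let $\mathcal D_J$ be the event that $\mathcal C_J$ holds and $\varepsilon/4\le\Delta_j\le\varepsilon/2$ for all $j\in J$. It suffices for this that each $h_j$, $j\in J$, lies in a certain subinterval of $[0,\sqrt{2\lambda}]$, whose length is bounded below.

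On $\mathcal C_J$, (A.1) shows that $h_J$ is conditionally Gaussian. The entries of its mean are bounded, and the eigenvalues of its covariance lie in $[\eta^2/(1+\beta^3),K^2]$. Its density is therefore at least $e^{-Cm}$ on $[0,\sqrt{2\lambda}]^m$. Hence, for some $C_2$,

$$\operatorname{avg}_J\mathbb P(\mathcal D_J)\ge e^{-C_2m}\,\mathbb P(E).\tag{C.2}$$

**Step 3: the columns $A_J$ gain only $O(m)$.** Let $\Gamma_J=\min_{x_J=0}F-\min F$. We claim that, for a large constant $R$,

$$\mathbb P(\mathcal U\cap\{\Gamma_J>Rm\})\le e^{-(C_2+1)m}.\tag{C.3}$$

Let $\bar y$ minimize $\frac12\|P_J(d-Ax)\|^2+\Phi(x)$ over $\{x_J=0\}$. We select it as a function of $Z=(A_J,P_JA_{J^c},P_Jw)$. Since $P_JAx=P_JAx^{(J)}$, the value of this problem is at most $\min F$. Consequently

$$\Gamma_J\le\tfrac12\|(I-P_J)(d-A\bar y)\|^2=\tfrac12\big\|A_Jx_J^*+(I-P_J)\big(A_{J^c}(x^*-\bar y)_{J^c}+w\big)\big\|^2.$$

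On $\mathcal U$ we have $\|\bar y\|_0\le(1-b)M$, because $\Phi(\bar y)\le\min F$. Write $P_J(d-A\bar y)=d-A\bar y-A_Ju$. This vector has norm at most $\|d\|$, so Lemma 2.1(b), applied on $\sigma(\bar y)\cup J$, gives $\|\bar y\|\le2K\sqrt M/\eta$.

The last inequality depends only on $Z$. Given any $Z$ for which it holds, the second vector in the bound on $\Gamma_J$ is a centered isotropic Gaussian vector of dimension $m$, with bounded variance. The first has norm at most $K\beta\sqrt m$ on $\mathcal U$. Now G1 gives (C.3).

Let $\mathcal D_J'$ be the intersection of $\mathcal D_J$, $\mathcal U$, $\{\Gamma_J\le Rm\}$ and the event of Theorem 3.2 for the penalty Φ with the constraint $x_J=0$ added. For some $c>0$,

$$\operatorname{avg}_J\mathbb P(\mathcal D_J')\ge e^{-C_2m}\,\mathbb P(E)-e^{-(C_2+1)m}-e^{-cM}.\tag{C.4}$$

**Step 4: after contraction, the minimizer stays close to $y$.** Take $(A,d)\in\mathcal D_J'$ and $s=Lm/M$, which is at most $\frac12$ for small μ. Define $d'$ and $F'$ from $y$ as in Lemma 3.1(i). Let $x'$ be any global minimizer of $F'$, with no constraint on $x'_J$, and put $v=x'-y$. Since $F'(x')\le F'(y)$ and $F(x')\ge F(y)-Rm$, (3.1) gives

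$$F(x')\le F(y),\qquad\|Av\|^2\le2RM/L.\tag{C.5}$$

Let $S=\sigma(y)$, $S'=\sigma(x')$, $\omega=S\cap S'$ and $T=S\triangle S'$. The vector $h$ vanishes on $S$, and

$$h':=A^T(d'-Ax')=(1-s)h-A^TAv\tag{C.6}$$

vanishes on $S'$. By Lemma 2.1(c), for large $L$,

$$\#(S'\setminus S)\le\delta M/4+4K^2\|Av\|^2/\eta^2\le\delta M/2.$$

Lemma 2.1(b) therefore applies on $S\cup S'$ and gives $\|y_T\|\le\|v\|\le\|Av\|/\eta$. A non-soft $i\in S$ has $y_i^2\ge2\lambda$, so $\#(S\setminus S')\le\nu M+\|v\|^2/(2\lambda)$. Thus (3.2) holds for large $L$.

Since $\kappa_\omega\ge\kappa_y\ge b$, Theorem 3.2 gives

$$\|Av\|^2\ge\|P_\omega A_Tv_T\|^2\ge(1-\gamma)\kappa_y\|v_T\|^2.$$

In the constrained case $\#S'\le\#S$. Hence, in both cases,

$$\begin{aligned}F(x')-F(y)&\ge\tfrac12\|Av\|^2-\langle h,v\rangle+\lambda(\#S'-\#S)\\&\ge\tfrac\gamma2\|Av\|^2+\tfrac12(1-2\gamma)\kappa_y\|v_T\|^2-\sum_{j\in S'\setminus S}h_jv_j+\lambda(\#S'-\#S)\\&\ge\tfrac\gamma2\|Av\|^2+\sum_{i\in S\setminus S'}\big[(1-2\gamma)(\lambda+\Delta_i)-\lambda\big]+\sum_{j\in S'\setminus S}\Big[\lambda-\frac{\lambda-\Delta_j}{1-2\gamma}\Big].\end{aligned}$$

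The last line uses $v_i=-y_i$ on $S\setminus S'$ and minimizes over each $v_j$. By the choice of γ, a bracket is nonnegative whenever its Δ is at least $\varepsilon/4$. This covers $J$ and all non-soft indices. Fewer than $\nu M$ brackets remain, and they are bounded below by a constant because $\|h_{J^c}\|_\infty\le C_1$. With (C.5), we obtain

$$\|Av\|^2\le C\nu M.\tag{C.7}$$

**Step 5: recovering $J$ from the contracted instance.** Fix a selection $x'$ as a function of $(A,d')$ alone. Let $J'(A,d')$ index the $m$ largest $|h_i'|$, ties being broken by the order of the indices.

For $j\in J$ and every non-soft $i\notin J$, (4.1) gives

$$|h_j|-|h_i|\ge g:=\sqrt{2b}\,\big(\sqrt{\lambda-\varepsilon/2}-\sqrt{\lambda-\varepsilon}\big)>0.$$

Call $i$ *exceptional* if it is soft and outside $J$, or if $|(A^TAv)_i|\ge g/4$. By (C.7), there are at most $C_3\nu M$ exceptional indices. By (C.6), $|h_j'|>|h_i'|$ whenever $j\in J$ and $i\notin J$ are both non-exceptional. Hence one of the sets $J\setminus J'$ and $J'\setminus J$ contains only exceptional indices. They have the same size, so $(A,d')$ belongs to

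$$E_J'=\big\{(A,d'):\ \#\big(J\triangle J'(A,d')\big)\le2C_3\nu M\big\}.$$

Lemma 3.1(ii), for the penalty Φ with the constraint $x_J=0$ added, gives $\mathbb P(\mathcal D_J')\le e^{C_0Lm}\,\mathbb P(E_J')$. A given instance belongs to at most $B(2C_3\nu)$ of the sets $E_J'$. Once μ is fixed, we take ν so small that $B(2C_3\nu)\le e^m$. Then

$$\operatorname{avg}_J\mathbb P(\mathcal D_J')\le e^{(C_0L+1)m}\binom Nm^{-1}\le\big(2\mu\,e^{C_0L+1}\big)^m\le e^{-(C_2+1)m},$$

provided μ was chosen small enough. Comparing with (C.4),

$$\mathbb P(E)\le2e^{-m}+e^{C_2m-cM}.$$

This is exponentially small when $\mu<c/(2C_2)$. □
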